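\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[authoryear,round]{natbib}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{corollary}[lemma]{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathbb F}
\newcommand{\risk}{\mathscr R}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Should Rounding Errors Be Independent?\\
Optimal Scaling Laws for SGD with Unbiased Rounding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stochastic rounding (SR) is normally applied to each coordinate independently.
For power-law random-feature regression, Wang and Mahoney showed that rounding
the backward features in this way, at fixed precision, lowers the compute
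exponent of SGD from $(b-1)/(a+1)$ to $(b-1)/(a+b)$. We determine how much of
this loss any unbiased rounding rule can recover. The optimal exponents have the
form $(b-1)/(a+1+(b-1)/\kappa)$. Over all rules, number formats, capped
learning-rate schedules and averaging schemes, the optimum is $\kappa=a$. Up to
logarithms, it is attained by a rule under which every coordinate has exactly its
usual SR distribution, even with no mantissa bits. Rules that see only the vector
being rounded cannot improve on $\kappa=1$. Rules that keep the SR marginals and
read the first layer one row at a time have optimum $\kappa=\min\{a,4\}$.
Finally, when precision may grow, the logarithmic overhead in the construction of
Wang and Mahoney is necessary for every format and unbiased rule. They had left
its optimality open.
\end{abstract}

\section{Introduction}

Storing activations in a few bits makes the backward pass cheaper, and SR keeps
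the resulting gradients unbiased \citep{gupta,actnn}. The price is variance.
Among unbiased ways to round one number to a grid, SR already has the least
variance. For a vector, however, the marginal distributions do not determine the
direction of the error. Learning is much more sensitive to some directions than
to others.

\citet{wm} quantified the price of independent SR for a random-feature model with
spectral exponent $a$ and target exponent $b\in(1,a)$. With compute $F$ and a
constant admissible learning rate, averaged SGD has optimal risk
$F^{-(b-1)/(a+1)}$ in exact arithmetic. This becomes $F^{-(b-1)/(a+b)}$ when the
backward features have fixed precision, and $F^{-(b-1)/(2a)}$ when the forward
features do too. Letting precision grow gives $(F/\log F)^{-(b-1)/(a+1)}$, and
their Appendix~E.5 leaves open whether the logarithm is needed. All these laws
concern one grid and one joint distribution of the errors. We ask:
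\begin{center}
\emph{What is the best scaling law that any unbiased rounding of the features can give?}
\end{center}

\paragraph{Summary of main contributions.}
\begin{itemize}
\item \textbf{The optimal law at fixed precision} (Section~\ref{sec:opt}).
To reach risk $\varepsilon$, independent backward SR needs $\varepsilon^{-1}$
times the compute of exact SGD. We construct a rule with overhead
$\varepsilon^{-1/a}$ and prove that no format or unbiased rule does better.
Correlating the random choices of ordinary SR is enough to reach this exponent.
\item \textbf{What a rule must know} (Section~\ref{sec:info}).
Without access to the first layer, the overhead $\varepsilon^{-1}$ is optimal in
every format. With SR marginals and row-by-row access, the optimal overhead is
$\varepsilon^{-1/\min\{a,4\}}$, up to logarithms.
\item \textbf{Necessity of the logarithm} (Section~\ref{sec:log}).
No finite precision schedule, format or unbiased rule improves on the order
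$(F/\log F)^{-(b-1)/(a+1)}$.
\end{itemize}
Compute is measured as in \citet{wm}, so preparing the features is not charged.
Appendix~\ref{app:related} discusses earlier work, in particular the
noise-shaping and discrepancy methods on which our constructions build.
Appendices~\ref{app:risk}--\ref{app:upper} contain the proofs.

\section{Model setup}

\paragraph{Data and features.}
We use the model of \citet{wm}. Let $x\sim N(0,\Sigma)$ in $\R^d$ and
$y=x^\top\theta_*+\epsilon$, where $\epsilon\sim N(0,\sigma^2)$, $\sigma>0$, and
$\theta_*\sim N(0,\operatorname{diag}(\vartheta_j))$. Assume
\[
\Sigma=\operatorname{diag}(\lambda_j),\quad \lambda_j\asymp j^{-a},\quad
\lambda_j\vartheta_j\asymp j^{-b},\quad 1<b<a,\quad d=\lceil c_dM\rceil,\quad c_d>1 .
\]
The sketch $S\in\R^{M\times d}$ has i.i.d.\ $N(0,1/M)$ entries and columns $s_j$.
The variables $x,\epsilon,\theta_*,S$ are independent. The feature vector $z=Sx$
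has covariance $G=S\Sigma S^\top=\sum_jg_j\phi_j\phi_j^\top$, with
$g_1\ge\dots\ge g_M$. Write $\|u\|_A^2=u^\top Au$. The excess risk of
$v\in\R^M$ is $\mathcal E(v)=\frac12\|S^\top v-\theta_*\|_\Sigma^2$.

\paragraph{Formats.}
The floating-point grid with $p\ge0$ mantissa bits is
\[
\F_p=\{0\}\cup\{\pm2^e(1+i2^{-p}):e,i\in\mathbb Z,\ 0\le i<2^p\}.
\]
SR sends $t$ to one of the two adjacent grid points, with mean $t$. We denote the
result by $Q_p(t)$; its variance is at most $t^2/4$. On vectors, $Q_p$ uses
independent choices.

More generally, a deterministic set in $\R^M$ is a \emph{$p$-bit format} if, for
every $\varepsilon\le1/2$, the directions of its nonzero elements can be covered
by $(C_02^p\log(1/\varepsilon))^M$ balls of radius $\varepsilon$. Here $C_0$ is a
fixed large constant. Examples are $\F_p^M$ (Lemma~\ref{lem:grid}), any rotation
of it, and any codebook of $2^{pM}$ vectors with a free real scale factor.

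\paragraph{Rounding rules.}
A \emph{rule} maps $(S,x)$ to a random element $\hat z$ of a format, with
$\E[\hat z\mid S,x]=z$. It uses fresh randomness for each sample. We distinguish
three kinds.
\begin{itemize}
\item An \emph{oblivious} rule depends on $(S,x)$ only through $z$.
\item A \emph{coupling} sends each $z_i$ to an adjacent point of $\F_p$. By
unbiasedness, $\hat z_i$ then has exactly the law of $Q_p(z_i)$ given $(S,x)$.
\item An \emph{online coupling} sees $(x,z)$, chooses an order of the
coordinates, and rounds them irrevocably in that order. It is shown row $i$ of
$S$ just before it rounds $z_i$.
\end{itemize}
Independent SR is of all three kinds.

\paragraph{Training, outputs and compute.}
Starting from $v_0=0$, SGD uses $B$ fresh samples per step:
\begin{equation}\label{eq:sgd}
v_{u+1}=v_u-\frac{\eta_u}{B}\sum_{i=1}^B\hat z_{ui}\,(\tilde z_{ui}^\top v_u-y_{ui}),
\qquad 0\le u<T .
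\end{equation}
The forward copy $\tilde z$ is $z$ itself or any unbiased version of it, which may
depend on $v_u$. The two copies are conditionally independent, and neither sees
the current label noise.

A \emph{policy} fixes $M,B,T$ and, for each step, a forward copy and a backward
rule into a $p_u$-bit format. It also specifies rates $0\le\eta_u\le1/g_1$ and
output weights $\omega_t\ge0$ with $\sum_{t=1}^T\omega_t=1$. These may depend on
the eigenvalues of $G$. We assume that copies and iterates are square integrable
given $S$. The risk and cost are
\[
\risk=\E\Big[\mathcal E\Big(\sum_t\omega_tv_t\Big)\Bigm|S\Big],\qquad
f=BM\sum_{u<T}(1+p_u).
\]
The cost in \citet{wm} is at least a constant times $f$. The two are comparable
when the forward copy is exact or has $O(1+p_u)$ bits, as in all our upper bounds.

\section{Scaling laws for unbiased rounding}

A class of policies has \emph{optimal risk} $r(F)$ if two statements hold as
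$F\to\infty$, each with probability $1-o(1)$ over $S$. Every policy in the class
with $f\le F$ has $\risk\ge cr(F)$, and some such policy has $\risk\le Cr(F)$.
The constants and the $o(1)$ are uniform over the class. ``Up to logarithms''
allows powers of $\log F$ in place of $c,C$. Define
\[
\gamma(\kappa)=\frac{b-1}{a+1+(b-1)/\kappa},\qquad\text{so that}\qquad
\gamma(1)=\frac{b-1}{a+b},\quad\gamma(\infty)=\frac{b-1}{a+1}.
\]

\subsection{Main result for fixed precision}\label{sec:opt}

The first theorem places the best exponent strictly between those of independent
SR and exact arithmetic.

\begin{theorem}[All unbiased rules]\label{thm:all}
Fix $p\ge0$. Policies with $p_u=p$ have optimal risk $F^{-\gamma(a)}$. It is
attained in $\F_p^M$ with exact forward features, $B=1$, a constant learning rate
and uniform averaging. It is also attained with both copies in $\F_p^M$, using a
forward copy that depends on the current weights.
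\end{theorem}

The backward rule in this theorem is explicit. After preprocessing $S$, it takes
$O(M^2)$ operations per sample, the same order as forming $Sx$. It moves some
coordinates far from their original values. The next theorem shows that such
moves are unnecessary.

\begin{theorem}[Exact SR marginals]\label{thm:coupling}
Fix $p\ge0$. Policies whose backward rules are couplings on $\F_p$ have optimal
risk $F^{-\gamma(a)}$, up to logarithms.
\end{theorem}

\subsection{Rules with limited access to the sketch}\label{sec:info}

Both constructions use $S$. The following theorem measures how much this matters.

\begin{theorem}[Oblivious and online rules]\label{thm:info}
Fix $p\ge0$ and let $p_u=p$.
\begin{enumerate}
\item[(i)] Policies with oblivious backward rules, in arbitrary $p$-bit formats,
have optimal risk $F^{-\gamma(1)}$.
\item[(ii)] Policies whose backward rules are online couplings have optimal risk
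$F^{-\gamma(\min\{a,4\})}$, up to logarithms.
\end{enumerate}
\end{theorem}

The upper bound in (i) is that of \citet[Table~1]{wm}. The lower bound says that
their exponent cannot be improved by sharing random numbers between coordinates,
by a fixed rotation, or by an unbiased vector quantizer that sees only $z$.

\begin{table}[ht]\centering
\caption{Optimal scaling at fixed backward precision. The width attains risk
$\varepsilon=k^{1-b}$ in order $k^a$ steps. Overhead is compute relative to exact
SGD. The two rows for couplings hold up to logarithms.}
\label{tab:main}\smallskip
\begin{tabular}{lccc}
\toprule
Backward rule & Risk exponent & Width & Overhead\\
\midrule
Independent SR \citep{wm} & $\gamma(1)$ & $k^b$ & $\varepsilon^{-1}$\\
Best oblivious rule & $\gamma(1)$ & $k^b$ & $\varepsilon^{-1}$\\
Best online coupling & $\gamma(\min\{a,4\})$ & $k^{1+(b-1)/\min\{a,4\}}$ & $\varepsilon^{-1/\min\{a,4\}}$\\
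Best coupling & $\gamma(a)$ & $k^{1+(b-1)/a}$ & $\varepsilon^{-1/a}$\\
Best unbiased rule & $\gamma(a)$ & $k^{1+(b-1)/a}$ & $\varepsilon^{-1/a}$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Compute-optimal scaling with growing precision}\label{sec:log}

\begin{theorem}[The logarithm is necessary]\label{thm:log}
Policies with arbitrary finite precisions $p_u$, formats and rules have optimal
risk $(F/\log F)^{-(b-1)/(a+1)}$.
\end{theorem}

The upper bound is the construction of \citet[Appendix~E.5]{wm}. Our contribution
is the matching lower bound.

\section{Implications for low-precision training}

This section interprets Table~\ref{tab:main}. The calculations here are informal.

\subsection{Where: the directions that should carry the error}

In $k^a$ steps, SGD learns about $k$ directions. A unit of rounding variance
along $\phi_j$ then adds about $\min\{(j/k)^a,(k/j)^a\}$ to the averaged risk.
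At fixed precision the total variance is at least of order one. Independent SR
spreads it evenly and pays $k/M$. An optimal rule moves it to the last
eigenvectors and pays $(k/M)^a$. The first eigenvectors are also cheap, but no
nonzero grid vector lies close in angle to their span. Equating the penalty with
$k^{1-b}$ gives the widths in the table. The optimal width is below $k^2$ for
all $a,b$, whereas independent SR uses $k^b$.

\subsection{When: the order in which to round coordinates}

About $j$ coordinates of $z$ are smaller than a typical one by a factor $j/M$.
Their floating-point cells are smaller by the same factor, so an online rule
should round them last. It cannot correct its last $j$ decisions in $j$
dimensions, which leaves variance about $j^3/M^4$ in the $j$th direction. The
resulting penalty is $(k/M)^{\min\{a,4\}}$, up to logarithms. This is the source
of the threshold $a=4$.

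\subsection{How many bits: the limit of the gain}

The improvement requires $M\gg k$, so that there are unused directions to
receive the error. When $M\asymp k$, a constant fraction of all directions is
being learned, and every rule needs order $\log M$ bits to match exact SGD.
Theorem~\ref{thm:log} shows that no mixture of extra width and uneven precision
avoids this cost.

\section{Conclusion}

Of the overhead $\varepsilon^{-1}$ of fixed-precision backward SR, a factor
$\varepsilon^{-1/a}$ is unavoidable and the rest can be removed by correlating
the errors. The upper bounds are not end-to-end speedups. The rules use exact
arithmetic and know the eigenbasis of $\Sigma$, and their work is not charged.
The coupling in Theorem~\ref{thm:coupling} is not known to be efficiently
samplable. We leave open whether efficient couplings can beat $\gamma(4)$ when
$a>4$, and the optimal exponent when both copies are rounded without seeing the
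weights. Biased rules, including error feedback across steps, are outside our
lower bounds.

\appendix

\section{Related work}\label{app:related}

\paragraph{Scaling laws and lower bounds under quantization.}
The closest work is \citet{wm}. We use their model, their sketch estimates and
their form of the risk identity. \citet{zhang} prove scaling laws under
prescribed additive or multiplicative error covariances. Here the covariance is
the object being optimized, subject to being realizable on a grid.
\citet{saf} use covering arguments to bound the total variance of compressors,
and \citet{kim} bounds optimization from bit-limited gradients. Our lower bounds
must also locate the variance in the spectrum of $G$.

\paragraph{Noise shaping and dependent rounding.}
Moving quantization error into harmless directions is the principle of
sigma--delta modulation \citep{dd}. It underlies post-training weight quantizers
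\citep{gptq,spfq,disc}. Balancing linear statistics while preserving marginals is
the aim of the cube method \citep{cube} and the Gram--Schmidt walk \citep{gsw}.
Our online coupling uses linear feedback in the manner of \citet{als} and
\citet{spfq}, applied to one floating-point exponent at a time. The rule of
Theorem~\ref{thm:all} combines feedback with multiword expansions \citep{dekker}.
In training, \citet{shared} study shared SR thresholds, and \emph{The Precision
Trap in Continual Low-Precision Adaptation} (arXiv:2612.48059) gives an error
floor for block-correlated rounding. To our knowledge, the optimal compute
exponent over unbiased rules had not been determined.

\paragraph{Random subset sums and online discrepancy.}
Lemma~\ref{lem:cover} is a multidimensional version of the theorem of
\citet{lueker}. \citet{tmr} and \citet{borst} treat a fixed target. \citet{bec}
treat all targets simultaneously, with a number of vectors cubic in the
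dimension. We need all targets and a nearly linear number. Our proof adds a
polynomial extrapolation step to the Fourier method \citep[see][]{hr}.
Gaps between online and offline balancing of random vectors are known
\citep{gkpx}. Theorem~\ref{thm:info}(ii) finds the gap for floating-point cells
and a power-law objective.

\section{Sketch geometry and risk bounds}\label{app:risk}

This appendix reduces both sides of each theorem to estimates for a single
rounded vector. Constants $c,C$ depend on the model, on $C_0$, and on $p$ when
$p$ is fixed. Put $L=\log^2M$. We use standard concentration inequalities and
singular-value bounds from \citet{ver}. In particular, for $N\ge16K$, an
$N\times K$ standard Gaussian matrix has least singular value at least
$\sqrt N/2$ with probability $1-2e^{-cN}$.

\subsection{The risk identity}

Expectations in this appendix are conditional on $S$. Let
$v_*=G^{-1}S\Sigma\theta_*$ and $\bar A=\E\mathcal E(v_*)$. Then
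$\mathcal E(v)=\mathcal E(v_*)+\frac12\|v-v_*\|_G^2$.
By \citet[Appendix~B.3]{wm}, for large $M$ there is an event $\Omega$, determined
by $S^\top S$ and of probability at least $1-6e^{-cM}$, on which
\begin{equation}\label{eq:geo}
\|S\|\le C,\qquad g_j\asymp j^{-a},\qquad\bar A\asymp M^{1-b},\qquad
g_j\E\ip{\phi_j}{v_*}^2\asymp j^{-b}.
\end{equation}
The lower bound on $\bar A$ holds for every $S$ of full row rank.

Write \eqref{eq:sgd} as $v_{u+1}-v_*=(I-\eta_uG)(v_u-v_*)+\eta_u\xi_u$.
By unbiasedness, the $\xi_u$ are martingale differences given $\theta_*$. Set
\[
d_j=\sum_t\omega_t\prod_{s<t}(1-\eta_sg_j),\qquad
\ell_{j,u}=\sum_{t>u}\omega_t\prod_{u<s<t}(1-\eta_sg_j).
\]
Unrolling the recursion and using orthogonality gives
\begin{equation}\label{eq:id}
2\risk=2\bar A+\sum_jg_jd_j^2\,\E\ip{\phi_j}{v_*}^2
+\sum_{u<T}\sum_j\eta_u^2g_j\ell_{j,u}^2\,\E\ip{\phi_j}{\xi_u}^2 .
\end{equation}

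\subsection{A lower bound for all schedules}

\begin{proposition}\label{prop:lower}
Let $S\in\Omega$ and $1\le k\le M/8$. With $\hat z_u$ a backward copy at step
$u$, put
\[
\alpha_u=\eta_ug_k\ell_{k,u},\qquad N_u=\E\sum_{j\ge k}g_j\ip{\phi_j}{\hat z_u}^2 .
\]
Then $0\le\alpha_u\le Ck^{-a}$, $\sum_u\alpha_u\le1$, and
\begin{equation}\label{eq:lower}
\risk\ge\frac{ck^{2a}}B\sum_u\alpha_u^2N_u .
\end{equation}
If $\sum_u\alpha_u<1/2$, then $\risk\ge ck^{1-b}$. Otherwise $T\ge ck^a$.
\end{proposition}

\begin{proof}
All factors $1-\eta_sg_j$ lie in $[0,1]$, so $d_j$ and $\ell_{j,u}$ lie in
$[0,1]$ and are nondecreasing in $j$. Thus $\alpha_u\le g_k/g_1$, which also
gives the last assertion. Telescoping gives $\sum_u\alpha_u=1-d_k$. If $d_k>1/2$,
the bias terms $k\le j\le2k$ of \eqref{eq:id} sum to at least $ck^{1-b}$.
The current label noise enters $\xi_u$ only through
$B^{-1}\sum_i\hat z_{ui}\epsilon_{ui}$ and is independent of everything else in
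$\xi_u$. Hence $\E\xi_u\xi_u^\top\succeq\sigma^2B^{-1}\E\hat z_u\hat z_u^\top$.
Since $\eta_u\ell_{j,u}\ge\alpha_u/g_k$ for $j\ge k$, \eqref{eq:lower} follows.
\end{proof}

\begin{corollary}\label{cor:lower}
Let $\kappa\ge1$, $\beta\in(0,1]$ and $k=\lceil F^{\gamma(\kappa)/(b-1)}\rceil$.
Consider a policy with $f\le F$. If $M\ge8k$, suppose that
\begin{equation}\label{eq:crit}
\Pr\big(N_u\ge\beta k^{-a}(k/M)^\kappa\bigm|S^\top S\big)=1-o(1),
\end{equation}
uniformly in $u$ and on $\Omega$. Then $\risk\ge c\beta F^{-\gamma(\kappa)}$ with
probability $1-o(1)$.
\end{corollary}

\begin{proof}
If $M<8k$, use $\risk\ge\bar A$. Otherwise condition on $S^\top S$ in $\Omega$,
which fixes the $\alpha_u$. We may assume $\sum_u\alpha_u\ge1/2$. By Markov's
inequality, with probability $1-o(1)$ the steps at which the event in
\eqref{eq:crit} occurs carry $\alpha$-mass at least $1/4$. Apply
Cauchy--Schwarz in \eqref{eq:lower}, and then use $M\le F/(BT)$, $BT\ge ck^a$ and
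$\kappa\ge1$:
\[
\risk\ge c\beta\frac{k^a}{BT}\Big(\frac kM\Big)^\kappa
\ge c\beta\Big(\frac{k^{a+1}}F\Big)^\kappa\ge c\beta k^{1-b}.\qedhere
\]
\end{proof}

\subsection{An upper bound for averaged SGD}

Given $\kappa\ge1$, take $B=1$, uniform averaging, a small constant rate $\eta$, and
\begin{equation}\label{eq:params}
k=\lfloor cF^{\gamma(\kappa)/(b-1)}\rfloor,\qquad
M=\lceil k^{1+(b-1)/\kappa}\rceil,\qquad T=\lceil k^a/\eta\rceil .
\end{equation}
For small $c$ we have $f\le F$, and $(k/M)^\kappa\le k^{1-b}\asymp F^{-\gamma(\kappa)}$.
Use the same rule at every step. For its error $\zeta=\hat z-z$, define
\[
\|\zeta\|_{(k)}^2=\sum_j\min\{1,k^ag_j\}\ip{\phi_j}\zeta^2,\qquad
\mathcal N^2=\E\Big[\big(\E[\|\zeta\|_{(k)}^2\mid x]\big)^2\Big].
\]

\begin{proposition}\label{prop:upper}
If the forward features are exact, $S\in\Omega$ and $\mathcal N\log T\le1$, then
$\risk\le C(k^{1-b}+\mathcal N)$.
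\end{proposition}

\begin{proof}
Let $R=\max_{u\le T}(\sigma^2+2\E\mathcal E(v_u))$. Given the teacher and the
past, the residual $r=z^\top v_u-y$ is centered and jointly Gaussian with $x$,
with variance $\sigma^2+2\mathcal E(v_u)$. Cauchy--Schwarz gives
\begin{equation}\label{eq:noise}
\E\xi_u\xi_u^\top\preceq3RG+\E[r^2\zeta\zeta^\top],\qquad
\E[r^2\|\zeta\|_{(k)}^2]\le\sqrt3\,R\mathcal N .
\end{equation}
First apply \eqref{eq:id} to the output $v_t$, $t\le T$. For $u<t$ we have
$\ell_{j,u}=(1-\eta g_j)^{t-u-1}$, so
\[
\sum_u\eta^2g_j^2\ell_{j,u}^2\le\eta g_j,\qquad
\eta^2g_j\ell_{j,u}^2\le\frac{2\eta}{t-u}\min\{1,k^ag_j\}.
\]
Therefore $R\le C+C\eta R(\operatorname{tr}G+\mathcal N\log T)$, and $R\le C$
for small $\eta$.

For the uniform average, $d_j$ and $\ell_{j,u}$ are at most
$\min\{1,(k^ag_j)^{-1}\}$. Split the sums in \eqref{eq:id} at $j=k$. The first
two terms are $O(k^{1-b})$. The term $3RG$ in \eqref{eq:noise} contributes
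$O(k^{1-a})$. Finally $\eta^2g_j\ell_{j,u}^2\le2\eta T^{-1}\min\{1,k^ag_j\}$, so
rounding contributes $O(\mathcal N)$.
\end{proof}

\section{Proofs of the lower bounds}\label{app:lower}

This appendix verifies \eqref{eq:crit} for each class of rules. We condition on
$S^\top S$ in $\Omega$. Then $S$ has the law of $OS_0$, with $S_0$ fixed and $O$
Haar orthogonal. Throughout, $8k\le M\le F$ and $k\ge F^c$.

\subsection{Arbitrary rules}

\begin{lemma}\label{lem:grid}
The set $\F_p^M$ is a $p$-bit format. If $V$ is a uniformly random subspace of
dimension at most $M/4$, then with probability at least $1-e^{-M}$, every $q$ in
a given $p$-bit format satisfies $\dist(q,V)\ge c4^{-p}\|q\|$. Here $c$ does not
depend on $p$.
\end{lemma}

\begin{proof}
Scale a nonzero $q\in\F_p^M$ by a power of two so that $1\le\|q\|<2$. Setting its
entries smaller than $\varepsilon/(2\sqrt M)$ to zero moves its direction by at
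most $\varepsilon$. The number of resulting vectors is at most
$e^{4M}(\sum_te^{-Mt^2})^M$, where $t$ ranges over zero and the grid points with
$|t|\ge\varepsilon/(2\sqrt M)$. The sum is $O(2^p\log(1/\varepsilon))$.

A fixed unit vector lies within $3\varepsilon$ of $V$ with probability at most
$(C\varepsilon)^{3M/4}$. Take a union bound over one unit vector in each covering
ball. Some direction of the format is within $\varepsilon$ of $V$ with
probability at most $(C_02^p\log(1/\varepsilon)(C\varepsilon)^{3/4})^M$. This is
at most $e^{-M}$ for $\varepsilon=c4^{-p}$.
\end{proof}

Apply the lemma to $V=\operatorname{span}(\phi_1,\dots,\phi_k)$ and each of the
$T\le F$ formats. Since $\E[\|\hat z\|^2\mid S]\ge\operatorname{tr}G\ge c$, with
probability $1-o(1)$ we have
\begin{equation}\label{eq:floor}
N_u\ge c\,16^{-p_u}M^{-a}\qquad\text{for all }u .
\end{equation}
Corollary~\ref{cor:lower} with $\kappa=a$ proves the lower bounds in
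Theorems~\ref{thm:all} and~\ref{thm:coupling}.

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:log}]
Let $\delta>0$ be a small constant, $\Xi=\delta\log F$, and
$k=\lceil(F/\Xi)^{1/(a+1)}\rceil$. We show that $\risk\ge ck^{1-b}$. As before, we
may assume $M\ge8k$, $\sum_u\alpha_u\ge1/2$ and $T\ge ck^a$. Since
$f\le\Xi k^{a+1}$, it follows that
\[
M\le C\Xi k,\qquad BT\le\Xi k^a,\qquad
\sum_u\alpha_up_u\le Ck^{-a}\sum_up_u\le C\Xi .
\]
So the steps with $p_u\le4C\Xi$ carry $\alpha$-mass at least $1/4$. By
\eqref{eq:lower}, \eqref{eq:floor} and Cauchy--Schwarz,
\[
\risk\ge c\,16^{-4C\Xi}\frac{k^{2a}M^{-a}}{BT}\ge cF^{-C'\delta}\Xi^{-a-1},
\]
where $C'$ does not depend on $\delta$. For small $\delta$ and large $F$, this
exceeds $k^{1-b}$.
\end{proof}

\subsection{Oblivious rules}

Let $P$ project onto $\operatorname{span}(\phi_k,\dots,\phi_{2k})$. Then
\begin{equation}\label{eq:band}
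N_u\ge ck^{-a}\E[\|P\hat z_u\|^2\mid S],\qquad\Pr(\|z\|^2\ge c\mid S)\ge\tfrac12 .
\end{equation}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:info}(i)]
Given $z$, draw $q$ from the law of $\hat z$ reweighted by $\|\hat z\|^2$. It is
independent of $S$ given $z$. The direction of $z$ is uniform, so
Lemma~\ref{lem:grid} gives $\dist(q,\R z)\ge c\|q\|$ with probability $1-o(1)$.

Given $z$, the law of $S$ is invariant under rotations fixing $z$. Hence
$\operatorname{range}(P)\cap z^\perp$ is a uniformly random $k$-dimensional
subspace of $z^\perp$. Projecting onto it shows that
$\|Pq\|^2\ge c(k/M)\|q\|^2$ with probability $1-o(1)$. By Markov's inequality,
this event has conditional probability at least $3/4$ for all but an $o(1)$
fraction of sketches. For those sketches, $\E[\|\hat z\|^2\mid z]\ge\|z\|^2$ and
\eqref{eq:band} give
\[
\E[\|P\hat z\|^2\mid S]\ge\E\Big[\|z\|^2\frac{\|Pq\|^2}{\|q\|^2}\Bigm|S\Big]\ge\frac{ck}M .
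\]
This is \eqref{eq:crit} with $\kappa=1$ and constant $\beta$.
\end{proof}

\subsection{Online couplings}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:info}(ii)]
In view of Theorem~\ref{thm:all}, it suffices to prove \eqref{eq:crit} with
$\kappa=4$ and $\beta=cL^{-5}$. Put $m=\lfloor k/L\rfloor$ and
$\varepsilon=m/(ML)$. Two events have probability $1-o(1)$.
\begin{enumerate}
\item[(a)] Every $m$-sparse vector $h$ satisfies $\|Ph\|^2\ge\frac k{2M}\|h\|^2$.
\item[(b)] For every $t>0$, at most $m/2$ indices satisfy
$\dist(tz_i,\F_p)\le t\varepsilon\|z\|/(2\sqrt M)$.
\end{enumerate}
For (a), concentration of random projections and a net on each support bound the
failure probability by $(CM)^me^{-ck}=o(1)$. For (b), write $z=\|z\|w/\|w\|$ with
$w$ standard Gaussian. We may assume $\|w\|\le2\sqrt M$ and $\|w\|_\infty\le L$.
Since $2\F_p=\F_p$, it suffices to count the indices with
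$\dist(tw_i,\F_p)\le3\varepsilon$, for $t$ in an $M^{-2}$-net of $[1,2]$. Each
index qualifies with probability $O(\varepsilon\log(1/\varepsilon))=o(m/M)$.
Chernoff's bound and a union bound prove (b).

Let $I$ be the last $m$ coordinates in the order of the rule. Let $q$ be any
vector of grid points adjacent to those of $z$. For $t\ge1/4$, (b) bounds
$\|q_I-tz_I\|$ from below. For $t<1/4$, we have $q_i/z_i\ge1/2$, so
$|q_i-tz_i|\ge|z_i|/4\ge\dist(z_i,\F_p)/4$, and (b) applies with $t=1$. Thus
\begin{equation}\label{eq:rho}
\rho(q)^2:=\dist(q_I,\R z_I)^2\ge c\varepsilon^2\frac mM\|z\|^2
\ge cL^{-5}\Big(\frac kM\Big)^3\|z\|^2 .
\end{equation}

Now replace $S$ by $US$, where $U$ is Haar among the orthogonal maps of $\R^I$
that fix $z_I$. Keep $x$ and the random seed of the rule. Their joint law with
the sketch is unchanged. The vector $z$, the set $I$ and all decisions outside
$I$ are also unchanged, while $P$ becomes $UPU^\top$. So the output is one of at
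most $2^m$ vectors $q$, and this list does not depend on $U$.

For each such $q$ we have $PU^\top q=h+\rho(q)P\nu$, with $h$ fixed and $\nu$
uniform on the unit sphere of $z_I^\perp\subset\R^I$. By (a), the set of $\nu$
with $\|h+\rho(q)P\nu\|\le\delta\rho(q)\sqrt{k/(2M)}$ has diameter at most
$2\delta$. Its measure is at most $4^{-m}$ for a small constant $\delta$. A union
bound and \eqref{eq:rho} give
\[
\|P\hat z\|^2\ge cL^{-5}(k/M)^4\|z\|^2\qquad\text{with probability }1-o(1).
\]
Markov's inequality and \eqref{eq:band} finish the proof as in part (i).
\end{proof}

\section{Constructions and proofs of the upper bounds}\label{app:upper}

Appendix~\ref{app:rule} proves the upper bound in Theorem~\ref{thm:all}.
Appendix~\ref{app:coord} sets up the two couplings, which are constructed in
Appendices~\ref{app:online} and~\ref{app:offline}. We use the parameters
\eqref{eq:params}.

\subsection{An optimal unbiased rule}\label{app:rule}

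The rule empties a third of the coordinates without bias and fills them with
successively smaller corrections.

\begin{lemma}\label{lem:rule}
With probability $1-o(1)$ over $S$, there is a rule into $\F_p^M$ such that, for
every $z$,
\[
\E\|\hat z-z\|_G^2\le CM^{-a}\|z\|^2,\qquad\E\|\hat z\|^2\le C\|z\|^2 .
\]
\end{lemma}

\begin{proof}
Split the coordinates into nearly equal parts $D^+,D^-,D^0$. For
$1\le l\le n=\lceil a\log_2M\rceil$, put $n_l=\lfloor M/(8l^2)\rfloor$ and
$K_l=\lfloor n_l/16\rfloor$. In each of $D^+$ and $D^-$, fix disjoint blocks of
sizes $n_1,\dots,n_n$. Let $A_l$ have rows $s_1^\top,\dots,s_{K_l}^\top$. With
probability $1-o(1)$, $\Omega$ holds and so do the following statements.
The columns of $A_l$ have squared norm at most $2K_l/M$. Its restriction to
either $l$th block has least singular value at least $\frac12\sqrt{n_l/M}$. The
restriction of $A_1$ to $D^0$ has least singular value at least $c$.

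Let $\delta$ equal $z$ on $D^+$ and $-z$ on $D^-$. On $D^0$, give it the values of
least norm for which $A_1\delta=0$. Then $\|\delta\|\le C\|z\|$. Choose
$h_0=z\pm\delta$ with a fair sign. It vanishes on $D^\mp$. Recursively, let
$e_l=Q_p(h_l)-h_l$, and let $h_{l+1}$ be the vector of least norm, supported on
block $l+1$ of $D^\mp$, with $A_{l+1}(h_{l+1}+e_l)=0$. Output
$\hat z=\sum_{l=0}^nQ_p(h_l)$.

The supports are disjoint, so $\hat z\in\F_p^M$. Moreover
\begin{equation}\label{eq:cascade}
\hat z-z=\pm\delta+\sum_{l<n}(e_l+h_{l+1})+e_n .
\end{equation}
Given the sign, $e_l$ is centered and $h_{l+1}$ is linear in $e_l$. Hence the rule
is unbiased. The entries of $e_l$ are conditionally independent, so
\[
\E\|h_{l+1}\|^2\le\frac{4M}{n_{l+1}}\cdot\frac{2K_{l+1}}M\cdot\frac14\E\|h_l\|^2
\le\frac18\E\|h_l\|^2 .
\]
This proves the second bound. If $h\perp s_1,\dots,s_K$, then
$\|h\|_G^2=\sum_{j>K}\lambda_j\ip{s_j}h^2\le CK^{-a}\|h\|^2$. Apply this to every
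term of \eqref{eq:cascade} except the last:
\[
\big(\E\|\hat z-z\|_G^2\big)^{1/2}
\le C\|z\|\Big(M^{-a/2}\sum_{l\ge0}(l+1)^a8^{-l/2}+8^{-n/2}\Big)\le CM^{-a/2}\|z\|.\qedhere
\]
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:all}]
Use this rule, or independent SR on the exceptional sketches. Since
$\|\zeta\|_{(k)}^2\le k^a\|\zeta\|_G^2$, we have $\mathcal N\le C(k/M)^a$.
Proposition~\ref{prop:upper} with $\kappa=a$ proves the claim for exact forward
features.

To round the forward copy as well, use $Q_p$ at step zero. At later steps $v=v_u$
almost surely has at least $M/4$ nonzero entries. Indeed, this holds for the
first backward copy, and Gaussian label noise prevents exact cancellation. Choose
two disjoint sets of $m=\lfloor M/10\rfloor$ indices in the support of $v$, and
one further index in that support. Let $\delta$ be $z$ on the first set, $-z$ on
the second, and zero elsewhere, except that its value at the further index makes
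$v^\top\delta=0$. Apply $Q_p$ to $z\pm\delta$ with a fair sign. Then visit the
$m$ emptied coordinates in turn. Set each to $Q_p$ of the value that cancels the
current error in the inner product with $v$.

As above, the resulting $\tilde z$ is unbiased. Each visit divides the mean
squared error by at least four, so
$\E(v^\top(\tilde z-z))^2\le C4^{-m}\|v\|^2\|z\|^2$. This adds to
\eqref{eq:noise} a matrix of trace at most
$C4^{-m}\E\|v_u\|^2\le C4^{-m}M^aR$. Its sum over $T\le CM^a$ steps is at most
$e^{-cM}R$, so the proof of Proposition~\ref{prop:upper} still applies.
\end{proof}

\subsection{Coordinates for couplings}\label{app:coord}

Condition on $x$. Apply Gram--Schmidt to $x$ followed by the first $d-1$ standard
basis vectors, obtaining $\psi_1,\dots,\psi_d$. Put
\[
w_{ij}=\sqrt M(S\psi_j)_i,\qquad\chi=\sqrt M\,\zeta/\|x\|,\qquad Y_j=\sum_i\chi_iw_{ij}.
\]
The $w_{ij}$ are i.i.d.\ standard Gaussian. A coupling rounds $w_{i1}$ to
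$w_{i1}+\chi_i$ in the grid $\sqrt M\F_p/\|x\|$, and $|\chi_i|\le|w_{i1}|$. Call
an event \emph{negligible} if its probability is smaller than every power of
$1/M$, uniformly in $x$.

\begin{lemma}\label{lem:reduce}
Suppose that, outside a negligible event,
\begin{equation}\label{eq:goal}
M^{-2}\sum_{j\le d}\min\{1,(k/j)^a\}Y_j^2\le L^C(k/M)^\kappa .
\end{equation}
Then, with exact forward features, $\risk\le L^{C'}F^{-\gamma(\kappa)}$ with
probability $1-o(1)$.
\end{lemma}

\begin{proof}
Assume that $\Omega$ holds and that $(s_1,\dots,s_k)$ has least singular value at
least $1/2$. Let $\zeta'$ be the projection of $\zeta$ onto the span of these
columns. Then
\[
\|\zeta\|_{(k)}^2\le2\|\zeta'\|^2+2k^a\sum_{j>k}\lambda_j\ip{s_j}{\zeta-\zeta'}^2
\le C\sum_j\min\{1,(k/j)^a\}\ip{s_j}\zeta^2 .
\]
The first $j$ standard basis vectors lie in the span of
$\psi_1,\dots,\psi_{j+1}$, and $\ip{\psi_j}{S^\top\zeta}=\|x\|Y_j/M$. By summation
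by parts, $\|\zeta\|_{(k)}^2$ is at most $C\|x\|^2$ times the left side of
\eqref{eq:goal}. All fixed moments of $Y_j$ are polynomially bounded, and
$\E\|x\|^4\le C$. So the mean of $\mathcal N^2$ over these sketches is at most
$CL^{2C}(k/M)^{2\kappa}$. Apply Markov's inequality and
Proposition~\ref{prop:upper}.
\end{proof}

For some $t\in[1,2)$, the rescaled grid has constant spacing
$\Delta_l=t2^{-l-p}$ on $[t2^{-l},t2^{1-l}]$. For $l\ge1$, let $I_l$ contain the
indices for which $|w_{i1}|$ lies in this interval and in the middle third of its
cell. We use only those $l$ with $M2^{-l}\ge L^4$. Outside a negligible event,
$|I_l|\asymp M2^{-l}$ for all of them. We condition on sets of these sizes. The
rows of $(w_{ij})$ remain independent. Those in $I_l$ are identically
distributed, with independent symmetric entries. Their variances are $m_{lj}=1$
for $j\ge2$ and $m_{l1}\asymp4^{-l}$, and the variables $w_{ij}/\sqrt{m_{lj}}$ are
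uniformly subgaussian.

\subsection{An online coupling}\label{app:online}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:info}(ii)]
At stage $0$, apply independent SR outside $\bigcup_lI_l$. Stage $l$ rounds
$I_l$. Let $Y_j^l$ be the part of $Y_j$ from stages up to $l$, and put
$K_l=\lfloor M2^{-l}/L^4\rfloor$. For $i\in I_l$, define
\[
h_i=-\frac1{|I_l|}\sum_{j\le K_l}\frac{Y_j^{l-1}w_{ij}}{m_{lj}} .
\]
Let $\bar h_i$ be $h_i$ clipped to $[-\Delta_l/6,\Delta_l/6]$, and let
$\mu_i=\E[\bar h_i\mid S,x]$. Apply SR to $w_{i1}+\bar h_i-\mu_i$. This point is
in the original cell and has conditional mean $w_{i1}$, so the rule is a coupling.
Both $h_i$ and $\mu_i$ are determined by information already seen, so it is online.

Set $m_{0j}=1$ and $K_0=d$. We claim that, outside a negligible event, all stages
satisfy
\begin{equation}\label{eq:induct}
|Y_j^l|\le L\sqrt{M8^{-l}m_{lj}}\qquad(j\le K_l).
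\end{equation}
Let $\delta_l$ be the probability that this fails at stage $l$. Hoeffding's
inequality, together with $\sum_iw_{ij}^4\le CM$, gives $\delta_0\le e^{-cL^2}$.

Suppose \eqref{eq:induct} holds at stage $l-1$, and condition on the earlier rows
and decisions. The $h_i$ are then i.i.d.\ with subgaussian norm at most
$CL\Delta_l\sqrt{K_l/|I_l|}\le C\Delta_l/L$. So, unconditionally, some $h_i$ is
clipped with probability at most $\delta_{l-1}+e^{-cL^2}$. Earlier roundings are
unbiased, whence $\E[h_i\mid S,x]=0$ and $\E|\mu_i|\le\E|h_i-\bar h_i|$. Also
$|h_i|\le M^C$ when all $|w_{i'j}|\le M$, and the complementary Gaussian tail
contributes at most $e^{-M}$ to this expectation. Therefore, except with
probability $M^C(\delta_{l-1}+e^{-cL^2})$, nothing is clipped and all
$|\mu_i|\le M^{-5}$. In that case, for $j\le K_l$,
\[
Y_j^l=\Big(Y_j^{l-1}+\sum_{i\in I_l}h_iw_{ij}\Big)+\sum_{i\in I_l}e_iw_{ij}-\sum_{i\in I_l}\mu_iw_{ij},
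\]
where the $e_i$ are the fresh SR errors.

By the choice of $h_i$, the bracket is a centered sum of i.i.d.\ terms with
subexponential norm at most $C\Delta_l\sqrt{m_{lj}}/L$. Given the sketch and the
earlier decisions, the $e_i$ are independent, centered and bounded by $\Delta_l$.
Also $\sum_{I_l}w_{ij}^2\le2|I_l|m_{lj}$ except with probability $e^{-cL^4}$.
Bernstein's, Hoeffding's and the Cauchy--Schwarz inequality bound the three terms,
respectively, by a third of the right side of \eqref{eq:induct}, except with
probability $e^{-cL^2}$. Thus $\delta_l\le M^C(\delta_{l-1}+e^{-cL^2})$. There are
at most $\log_2M$ stages and $L^2=\log^4M$, so the claim follows.

If $j>K_l$, the decisions at stage $l$ are independent of $(w_{ij})_{i\in I_l}$.
Hence $|Y_j^l-Y_j^{l-1}|\le L\sqrt{M8^{-l}}$ outside a negligible event. Given $j$,
the last stage $l\ge0$ with $K_l\ge j$ has $2^{-l}\le CL^4j/M$. Summing the later
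increments gives
\[
Y_j^2\le CL^2M8^{-l}\le CL^{14}j^3/M^2 .
\]
This implies \eqref{eq:goal} with $\kappa=\min\{a,4\}$.
\end{proof}

\subsection{An optimal coupling}\label{app:offline}

We first show that a small block of coordinates can cancel any moderate error. We
then choose that block at random and remove the resulting bias by convexity.

\begin{lemma}[Random subset sums cover a ball]\label{lem:cover}
Let $(w_i,\pi_i)$, $i\le N$, be i.i.d.\ in $\R^K\times[\frac13,\frac23]$, with
$\E\sin^2\ip\theta{w_1}\ge c_1\min\{1,\|\theta\|^2\}$ for all $\theta$. There is
$c>0$, depending only on $c_1$, with the following property. Let
$0<\varepsilon\le1/2$, $\Lambda=\log(N/\varepsilon)$ and $1\le K\le cN/\Lambda^2$.
With probability at least $1-2e^{-cN/\Lambda}$, every $h\in\R^K$ with
\[
\|h\|^2+\sum_i\|w_i\|^2\le cN^2/\Lambda
\]
lies within $\varepsilon$ of $\sum_i(\tau_i-\pi_i)w_i$ for some $\tau\in\{0,1\}^N$.
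\end{lemma}

\begin{proof}
Given the data, let $W=\sum_i(\tau_i-\pi_i)w_i$ with independent
$\tau_i\sim\operatorname{Bernoulli}(\pi_i)$. Let $\Phi$ be its characteristic
function. Since $|1-\pi_i+\pi_ie^{\mathrm it}|^2\le1-\frac89\sin^2(t/2)$, we have
\[
\E|\Phi(\theta)|\le e^{-r\min\{1,\|\theta\|^2\}},\qquad r=c_2N,
\]
with $c_2\in(0,1]$ depending only on $c_1$. Put $s_0=\varepsilon^2/(4N)$,
$s_1=r/32$ and $D=\lfloor r/(8\Lambda)\rfloor$. For small $c$, both $N$ and $D$
are large and $s_0^{-K/2}\le e^{r/4}$. By Markov's inequality, except with
probability $2^{-D/2}+e^{-r/4}$,
\begin{equation}\label{eq:fourier}
\int_{\|\theta\|\le1}|\Phi|e^{r\|\theta\|^2}\frac{d\theta}{(2\pi)^K}\le2^{D/2},\qquad
\int_{\|\theta\|>1}|\Phi|e^{-s_0\|\theta\|^2/2}\frac{d\theta}{(2\pi)^K}\le e^{-r/2}.
\end{equation}
This event does not involve $h$. On it, fix $h$ and consider
\[
H(s)=(2\pi s)^{-K/2}\E_\tau e^{-\|W-h\|^2/(2s)}
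=\int\Phi(\theta)e^{-\mathrm i\ip\theta h-s\|\theta\|^2/2}\frac{d\theta}{(2\pi)^K}.
\]
The part of the integral over $\|\theta\|\le1$ is entire in $s$ and is bounded by
$2^{D/2}$ for $|s|\le r$. Let $P$ be its Taylor polynomial of degree $D-1$ at
zero. Cauchy's estimates and \eqref{eq:fourier} give
\begin{equation}\label{eq:taylor}
|H(s)-P(s)|\le e^{-r/2}+2^{1+D/2}(s/r)^D\qquad(s_0\le s\le r/2).
\end{equation}

Suppose that $\|W-h\|>\varepsilon$ for every $\tau$. On $[s_0,2s_0]$ we then have
$H\le s_0^{-K/2}e^{-N}\le e^{-r/2}$. Chebyshev's bound on the growth of a
polynomial outside an interval gives
\[
|P(s_1)|\le\Big(\frac{4s_1}{s_0}\Big)^D\Big(2e^{-r/2}+2^{1+D/2}\Big(\frac{2s_0}r\Big)^D\Big)
\le2e^{-r/4}+2^{1-3D/2},
\]
because $4s_1/s_0\le e^{2\Lambda}$. By \eqref{eq:taylor}, $H(s_1)\le7\cdot2^{-D}$.
On the other hand, Jensen's inequality gives
\[
\log H(s_1)\ge-\frac{K\Lambda}2-\frac{\|h\|^2+\sum_i\|w_i\|^2}{2s_1}
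\ge-c\Big(\frac12+\frac{16}{c_2}\Big)\frac N\Lambda .
\]
For small $c$ these two bounds are incompatible.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:coupling}]
Put $J=\lceil L\rceil$, $K=\lfloor M/L^6\rfloor$, $\varepsilon=M^{-a}$ and
$\Delta=\Delta_1\asymp1$. In $I_1$, choose $J$ disjoint blocks of size
$N=\lfloor|I_1|/J\rfloor\asymp M/L$. Let $A$ be the $K\times M$ matrix with
columns $(w_{ij})_{j\le K}$. The possible error vectors $\chi$ are the vertices of
a box $\mathcal Q$ containing $0$. On $I_1$ they have the form
$\chi_i=\Delta(\tau_i-\pi_i)$, with $\tau_i\in\{0,1\}$ and
$\pi_i\in[\frac13,\frac23]$.

For $i\in I_1$, the variable $w_{i1}$ has bounded support and bounded density. So
its characteristic function at $t$ has modulus at most $1-c\min\{1,t^2\}$. The
other entries are independent Gaussians, and Lemma~\ref{lem:cover} applies to each
block. Thus, outside a negligible event:
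\begin{enumerate}
\item[(a)] $\|A\|\le C\sqrt M$, $\max_i|w_{i1}|\le L$, and $\|A_D\|\le C\sqrt N$
for each block $D$;
\item[(b)] for each block $D$, every $h$ with $\|h\|\le N/\log M$ is within
$\varepsilon/2$ of $A_D\chi_D$ for some vertex $\chi_D$ of $\mathcal Q_D$.
\end{enumerate}
If either statement fails, use independent SR. Otherwise let $\mathcal K$ be the
convex hull of the vertices $\chi$ with $\|A\chi\|\le2\varepsilon$. We claim that
$0\in\mathcal K$.

Let $\mathcal B\subset\mathcal Q$ be the symmetric compact convex set of vectors
$u$ supported on the blocks, with $\|u\|_\infty\le2\Delta/J$ and
$\|Au\|\le\varepsilon$. Fix $u\in\mathcal B$, and choose a block $D$ uniformly at
random. Outside $D$ we use the vertex rounding of \citet{bf} and \citet{cube}.
The point $u_{D^c}$ is the mean of a random extreme point of the polytope
\[
\{q\in\mathcal Q_{D^c}:A_{D^c}q=A_{D^c}u_{D^c}\}.
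\]
An extreme point has at most $K$ coordinates that are not endpoints. Rounding
these by SR gives a vertex $\chi_{D^c}$ with mean $u_{D^c}$. By (a), it always
satisfies
\[
\|A_{D^c}(\chi-u)_{D^c}\|\le CL\sqrt{MK}\le CN/L .
\]
Also $\|A_Du_D\|\le CN/L$. By (b), we can choose $\chi_D$ so that
$\|A(\chi-u)\|\le\varepsilon/2$.

Now $\E\chi\in\mathcal K$. A coordinate of $\chi-u$ is centered unless its block
is chosen, which has probability $1/J$. Hence $\E\chi-u$ is supported on the
blocks, with entries at most $\Delta/J$ in size, and it lies in $\mathcal B/2$. We
have shown that $\mathcal B\subset\mathcal K+\mathcal B/2$. So the support
function of $\mathcal K$ is at least half that of $\mathcal B$. It is therefore
nonnegative, which proves the claim.

Thus some distribution on the vertices with $\|A\chi\|\le2\varepsilon$ has mean
exactly zero. To make the choice measurable, take the one whose probability
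vector has least Euclidean norm. This defines a coupling with
$\sum_{j\le K}Y_j^2\le4M^{-2a}$. It uses only the first $K$ columns of $(w_{ij})$.
So for $j>K$, $Y_j$ is conditionally $N(0,\|\chi\|^2)$, and $Y_j^2\le L^2M$
outside a negligible event. The left side of \eqref{eq:goal} is then at most
\[
4M^{-2a-2}+CL^2M^{-1}k^aK^{1-a}\le L^C(k/M)^a .
\]
Lemma~\ref{lem:reduce} with $\kappa=a$ completes the proof.
\end{proof}

\end{document}
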